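# Locally-entangled classical shadows from a sum over odd subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Ippoliti's results on classical shadows with measurements entangled over blocks of $n$ qubits. These are the shadow norms for Bell, general two-qubit and GHZ bases, and the optimality of GHZ bases. All of them follow from one identity, which writes the relevant eigenvalue of the shadow channel as a sum over the odd subsets of a block. No subset contributes more than one unit, and in a GHZ basis every proper odd subset contributes exactly one. A single count therefore gives both the GHZ sample complexity and its optimality among all bases, for even and odd $n$ at once.

## 1 Introduction

Classical shadows [1] convert the outcomes of randomized measurements into estimates of many observables of an unknown state. With random single-qubit bases, estimating a Pauli operator of weight $k$ costs of order $3^k$ samples. Ippoliti [2] showed that entangling the basis within blocks of $n$ qubits lowers this cost for operators that fill every block they touch. Bell bases give $3^{k/2}$. GHZ bases bring the base of the exponential down to $3/2$ as $n$ grows, and no stabilizer basis does better.

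The derivation in Ref. [2] uses a Haar integral for Bell bases, the entanglement-feature formula of Ref. [3] for other bases, and a stabilizer count for the lower bound $(3/2)^k$. The hardest step is the exact optimality of GHZ bases. It is quoted from the literature on weight enumerators [4], where it rests on separate arguments for odd $n$ [5] and even $n$ [6, 7].

In this work we replace these ingredients by one identity, Eq. (9), and one inequality, Eq. (12). Each takes a few lines of linear algebra. The proof relies on no result from the cited papers.

### 1.1 Review

Divide $N$ qubits into blocks of size $n$. One run of the protocol on a state $\rho$ has three steps.

1. Apply $U=\bigotimes_i u_i$, where the $u_i$ are independent, uniformly random single-qubit Clifford gates.
2. Measure each block in an orthonormal basis. The basis may be fixed, or drawn at random independently of $U$ and of the other blocks.
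3. Record the snapshot $|\phi\rangle=U^\dagger|\psi\rangle$, where $|\psi\rangle$ is the product of the observed basis vectors.

Write $\mathbb E_\rho$ for the average over runs, and $\langle Q\rangle_\phi=\langle\phi|Q|\phi\rangle$. The shadow channel and the shadow norm of a Pauli operator $P$ are

$$
\mathcal M(\rho)=\mathbb E_\rho\,|\phi\rangle\langle\phi|,
\qquad
\|P\|_{\rm sh}^2=\max_\rho\ \mathbb E_\rho\,\langle\mathcal M^{-1}(P)\rangle_\phi^2 .
\tag{1}
$$

The inverse is taken on the range of $\mathcal M$, and the norm is infinite if $\mathcal M(P)=0$. The squared norm bounds the variance of the estimator, and so controls the sample complexity [1].

Following Ref. [2], we call $P$ *compatible* if its support is a union of blocks. The *GHZ basis* consists of the vectors $(|x\rangle\pm|\bar x\rangle)/\sqrt2$, where $x\in\{0,1\}^n$ and $\bar x$ is its complement. For $n=2$ this is the Bell basis.

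### 1.2 Result

Ref. [2] has no numbered theorem, so we collect its main claims in one statement. Define

$$
g_n=\begin{cases}2^{n-1}+1,& n\text{ even},\\ 2^{n-1},& n\text{ odd},\end{cases}
\qquad\qquad f_n=\frac{3}{g_n^{1/n}} .
\tag{2}
$$

**Theorem.** *Let $P$ be a Pauli operator of weight $k$.*

**(a)** *With Bell bases, $\|P\|_{\rm sh}^2=3^{k/2}$ if $P$ is compatible. Otherwise the expectation of $P$ cannot be learned from the data.*

**(b)** *Let $n=2$, and let the basis vectors of each block have average single-qubit purity $e^\delta/2$. If the support of $P$ meets $c$ blocks in exactly one qubit, then*

$$
\|P\|_{\rm sh}^2=\left(\frac{9}{5-2e^\delta}\right)^{(k-c)/2}\left(\frac{3}{e^\delta-1}\right)^{c},
\tag{3}
$$

*where the last factor is omitted if $c=0$.*

**(c)** *For any $n$ and any bases, every compatible $P$ satisfies*

$$
\|P\|_{\rm sh}^2\ \ge\ f_n^{\,k}\ \ge\ (3/2)^k .
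$$

*GHZ bases give $\|P\|_{\rm sh}^2=f_n^{\,k}$.*

Ref. [2] asserts optimality among stabilizer bases for general $n$, and among all bases for $n=3$. Part (c) contains both statements.

## 2 Bell shadows

The two steps in this section work for every block size, so we keep $n$ general until the end.

### 2.1 Reduction to one block

Let $\mathbb E$, without a subscript, be the average in which all measurement outcomes are equally likely. The Born rule reweights this average by $2^N\langle\rho\rangle_\phi$. Expanding $\rho$ in Pauli operators $Q$ gives, for any function $h$ of the data,

$$
\mathbb E_\rho[h]=\sum_Q \operatorname{Tr}(\rho Q)\;\mathbb E\big[\langle Q\rangle_\phi\,h\big].
\tag{4}
$$

For any Pauli operator $R$, the unitaries $U$ and $UR$ have the same distribution. So $\mathbb E$ is invariant under $\phi\mapsto R\phi$, which flips the sign of $\langle Q\rangle_\phi$ exactly when $R$ and $Q$ anticommute.

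If $h=\langle P\rangle_\phi$, each term with $Q\ne P$ vanishes: take $R$ anticommuting with $PQ$. If $h=\langle P\rangle_\phi^2$, each term with $Q\neq I$ vanishes: take $R$ anticommuting with $Q$. Hence

$$
\mathbb E_\rho\langle P\rangle_\phi=\lambda_P\operatorname{Tr}(\rho P),
\qquad
\mathbb E_\rho\langle P\rangle_\phi^2=\lambda_P,
\qquad\text{where }\ \lambda_P=\mathbb E\langle P\rangle_\phi^2 .
\tag{5}
$$

The first relation, valid for all $P$ and $\rho$, says that $\mathcal M(P)=\lambda_PP$. The second then gives $\|P\|_{\rm sh}^2=1/\lambda_P$. If $\lambda_P=0$, then $\langle P\rangle_\phi=0$ almost surely. By Eq. (4), the states $(I\pm P)/2^N$ then produce identically distributed data, so $P$ cannot be learned.

Under $\mathbb E$ the blocks are independent, and $UPU^\dagger$ is, up to sign, a uniformly random Pauli operator with the same support as $P$. Thus $\lambda_P$ is a product over blocks. A block that meets the support in a set $A$ contributes

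$$
\lambda_A=3^{-|A|}\,\mathbb E\,W_A(\psi),
\qquad
W_A(\psi)=\sum_{\operatorname{supp}Q=A}\langle Q\rangle_\psi^2 .
\tag{6}
$$

From here on, $\psi$ is a pure state of a single block $[n]=\{1,\dots,n\}$, and $\psi_B$ is its reduced density matrix on $B\subseteq[n]$. Note that $\lambda_\emptyset=1$.

### 2.2 Sample complexity

Take two copies of $\psi$, and write $\langle\!\langle\cdot\rangle\!\rangle$ for expectations in $\psi\otimes\psi$. Let $F_i$ swap the two copies of qubit $i$. Then $s_i=1-F_i$ is twice the projector onto their singlet state. Put

$$
s_B=\prod_{i\in B}s_i,
\qquad
r_B=\langle\!\langle s_B\rangle\!\rangle=\operatorname{Tr}\big[(\psi_B\otimes\psi_B)\,s_B\big].
$$

Since $X\otimes X+Y\otimes Y+Z\otimes Z=2F-1$, we have

$$
W_A=\Big\langle\!\!\Big\langle\prod_{i\in A}(2F_i-1)\Big\rangle\!\!\Big\rangle .
\tag{7}
$$

The full swap $\prod_{i=1}^nF_i$ fixes $\psi\otimes\psi$, so it can be inserted in any expectation. Using $(2F_i-1)F_i=1+s_i$ and $F_i=1-s_i$, we obtain

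$$
W_{[n]}=\Big\langle\!\!\Big\langle\prod_{i=1}^n(1+s_i)\Big\rangle\!\!\Big\rangle,
\qquad
1=\Big\langle\!\!\Big\langle\prod_{i=1}^n(1-s_i)\Big\rangle\!\!\Big\rangle .
\tag{8}
$$

Subtracting the second equation from the first cancels the even subsets:

$$
\boxed{\;W_{[n]}=1+\sum_{B\subseteq[n],\ |B|\text{ odd}}2r_B\;}
\tag{9}
$$

For a single qubit, $\langle\!\langle F_i\rangle\!\rangle=\operatorname{Tr}\psi_i^2$ is the purity. Together with Eq. (7), this gives

$$
r_{\{i\}}=1-\operatorname{Tr}\psi_i^2,
\qquad
W_{\{i\}}=2\operatorname{Tr}\psi_i^2-1 .
\tag{10}
$$

Now let $n=2$. The only odd subsets are the two single qubits, and in a Bell state both have purity $1/2$. Thus $W_{[2]}=3$ and $W_{\{i\}}=0$. A filled block contributes $\lambda=1/3$, and a half-filled block contributes $\lambda=0$. This proves (a).

## 3 General two-qubit bases

The two qubits of a pure state have equal purity, by the Schmidt decomposition. Eqs. (9) and (10) are affine in this purity, so we may substitute its average $e^\delta/2$. Eq. (6) becomes

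$$
\lambda_{\{1\}}=\lambda_{\{2\}}=\frac{e^\delta-1}{3},
\qquad
\lambda_{[2]}=\frac{1+4(1-e^\delta/2)}{9}=\frac{5-2e^\delta}{9}.
\tag{11}
$$

The operator $P$ fills $(k-c)/2$ blocks and half-fills $c$ others, which proves (b).

Since $1\le e^\delta\le2$, the channel is invertible exactly when $\delta>0$. For example, $e^\delta=11/8$ gives $\|P\|_{\rm sh}^2=4^c\,2^k$, which is the scaling that Ref. [2] compares with shallow shadows.

## 4 Beyond two-qubit measurements

For larger blocks we bound Eq. (9) term by term. We claim that, for every pure state $\psi$,

$$
\boxed{\;2r_B\le1\quad\text{whenever }|B|\text{ is odd}\;}
\tag{12}
$$

and that $r_{[n]}=0$ when $n$ is odd.

To prove this, fix an odd set $B$. Since $s_iF_i=-s_i$, we have $s_B\prod_{i\in B}F_i=-s_B$. So $s_B$ annihilates $|a\rangle|a\rangle$ for every vector $|a\rangle$ on $B$. Taking $B=[n]$ and $a=\psi$ gives the second claim.

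Next write $\psi_B=\sum_ap_a|a\rangle\langle a|$ in a complete orthonormal eigenbasis, and set $w_{ab}=\langle a,b|s_B|a,b\rangle$. We have just seen that $w_{aa}=0$. Moreover:

- $w_{ab}=w_{ba}\ge0$, because $s_B$ is positive semidefinite and commutes with exchange of the copies.
- $\sum_bw_{ab}=1$, because the partial trace of $s_i=1-F_i$ over the second copy is $2I-I=I$.

For $a\ne b$ we have $p_a+p_b\le1$, and hence $4p_ap_b\le(p_a+p_b)^2\le p_a+p_b$. Therefore

$$
r_B=\sum_{a\ne b}p_ap_b\,w_{ab}\ \le\ \frac14\sum_{a,b}(p_a+p_b)\,w_{ab}=\frac12 ,
$$

which is Eq. (12).

Only proper odd subsets contribute to Eq. (9), then, and each contributes at most one. There are $2^{n-1}$ of them for even $n$, and $2^{n-1}-1$ for odd $n$. Thus

$$
W_{[n]}(\psi)\ \le\ 1+\#\{B\subsetneq[n]:|B|\text{ odd}\}\ =\ g_n .
\tag{13}
$$

A GHZ basis vector saturates every term. On any nonempty proper subset $B$, its reduced state is the equal mixture of $|x_B\rangle$ and $|\bar x_B\rangle$. For bits $y,z$, the matrix element $\langle y,z|s_i|y,z\rangle$ is $1$ if $y\ne z$ and $0$ otherwise. So $r_B$ is the probability that the two copies hold opposite strings, which is $1/2$.

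By Eq. (6), every basis has $\lambda_{[n]}\le g_n/3^n$, with equality for the GHZ basis. A compatible operator fills $k/n$ blocks, so

$$
\|P\|_{\rm sh}^2\ \ge\ (3^n/g_n)^{k/n}=f_n^{\,k},
$$

again with equality for GHZ bases. Finally, $g_n\le2^n$ gives $f_n\ge3/2$. This proves (c) and completes the proof of the theorem. $\square$

The particular values listed in Ref. [2] can now be read off:

- $f_1=3$, $f_2=\sqrt3$ and $f_3=3/2^{2/3}$, while $f_n\to3/2$ as $n\to\infty$.
- For $n=3$, Eqs. (9) and (10) give $\lambda_{[3]}=(7-6\overline{\mathcal P})/27$, where $\overline{\mathcal P}$ is the single-qubit purity averaged over sites and basis vectors.
- $f_n$ decreases for $n\ge4$. In that range $(n+1)2^{1-n}<\ln2$, so $g_n^{\,n+1}\le2^{n^2-1}(1+2^{1-n})^{n+1}<2^{n^2}\le g_{n+1}^{\,n}$.

## 5 Discussion

### 5.1 Summary

After the standard reduction to one block, the proof consists of the subtraction in Eq. (8) and the bound in Eq. (12). The performance of a basis on compatible operators is set by how much each proper odd subset contributes to Eq. (9).

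| Basis | Proper odd subsets | Contribution of each | $3^n\lambda_{[n]}$ |
|---|---|---|---|
| Single-qubit | $0$ | none | $1$ |
| Bell | $2$ | $1$ | $3$ |
| General two-qubit | $2$ | $2-e^\delta$ on average | $5-2e^\delta$ |
| GHZ | $g_n-1$ | $1$ | $g_n$ |
| Arbitrary | $g_n-1$ | at most $1$ | at most $g_n$ |

The count also explains the dependence of $g_n$ on parity. When $n$ is odd, one of the $2^{n-1}$ odd subsets is the whole block. Its state is pure, so it contributes nothing.

### 5.2 Connections with prior work

#### 5.2.1 Locally scrambled shadows

The protocols and the shadow-norm formulas in the theorem are due to Ippoliti [2]. The reduction in Sec. 2.1 is the usual one for Pauli-invariant ensembles [3], and we included it to keep the proof self-contained. Expanding Eq. (7) in the swaps $F_i$ gives the entanglement-feature formula [3, 8] used in Ref. [2].

For stabilizer bases, $\lambda_P$ is also the probability that the measurement contains $\pm P$ in its stabilizer group [2, 9]. This gives a quick evaluation for Bell and GHZ bases, and the bound $(3/2)^k$. That count alone does not cover the non-stabilizer bases in (b), or give the sharp constant in (c).

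#### 5.2.2 Maximal sector lengths

The quantity $W_{[n]}$ is known as the $n$-body sector length, and the bound in Eq. (13) is not new. Tran et al. [5] proved it for odd $n$, using the orthogonality of a pure state to its spin flip, and conjectured it for even $n$. Eltschka and Siewert [6] treated even $n$ through MacWilliams-type relations and a comparison of two differently weighted sums of the even sector lengths.

The closest earlier work is that of Serrano-Ensástiga, Giraud and Martin [7]. The number $r_B$ equals the overlap of $\psi_B$ with its spin flip, and their Eq. (27) states that $\operatorname{Tr}\psi_B^2+r_B\le1$ for odd $|B|$. With Cauchy–Schwarz this implies Eq. (12), and our proof uses the same eigenbasis expansion as theirs. They convert their inequality into linear constraints on the sector lengths, and report a second proof of the even case from those constraints in their Sec. V D. We have not checked that section against our argument, and the two may be related by a change of variables. The simplification offered here is Eq. (9). It allows the odd-subset bound to be applied directly, with no intermediate sector lengths, MacWilliams identities or binomial sums. The same identity also evaluates all the bases in the theorem.

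Singlet statistics of two copies underlie Rains' shadow enumerators [10], as explained in Ref. [11]. An odd-subset expansion like Eq. (9) appears in Eq. (23) of Nie et al. [12]. They use it for a different problem, in which a Clifford circuit is scrambled on both sides.

### 5.3 Future directions

Eq. (9) expresses the deficit $g_n-W_{[n]}$ as a sum of nonnegative terms $1-2r_B$, one for each proper odd subset. This could be a starting point for classifying optimal and nearly optimal bases. The optimum is not always unique, since two Bell pairs also attain $g_4=9$. It would also be useful to know whether a termwise bound of this kind extends the result of Ref. [12] from Clifford circuits to arbitrary unitaries, as conjectured there.
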